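# Globally Optimal Distributed Power Allocation for Coordinated Multipoint Transmissions with Fading and Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies weighted sum rate maximization for non-coherent coordinated multipoint (CoMP) transmissions under per-antenna power constraints, with co-channel interference kept in the rate function. For worst-case channels, we show that this problem is NP-hard however weak the interference is. We then prove that fading makes its global optimum local. We assume bounded weights and mean gains, independent smooth fading (for example, Rayleigh), interference of bounded range, and a network of polynomial growth, such as a planar deployment of bounded density. Suppose that the mean interference-to-noise ratio is below a positive threshold, which is independent of the network size. Then each antenna can find its globally optimal powers to within $\delta$, with probability $1-\delta$, after $(\log 1/\delta)^{1+o(1)}$ rounds of local information exchange. No algorithm achieves this in $o(\log 1/\delta)$ rounds on all such networks. With high probability, the whole problem is solved to inverse-polynomial accuracy in quasi-polynomial time, although it can have exponentially many local maxima. The threshold is not evaluated numerically.

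## I. Introduction

In a distributed antenna system, several antennas can serve one user jointly, and each antenna divides its power among several users. These decisions are coupled across the whole network. Since collecting all channel coefficients at one processor does not scale, it is important to know whether the best allocation can be found by local information exchange.

Zhang, Sun, Chen, Zhou, Wang and Shroff [1] studied this question for systems in which scheduling leaves only weak interference. Sum rate maximization with interference is NP-hard in general [2], and they doubted that it could be solved in a distributed way. They replaced the interference by a constant, which gives a concave but not strictly concave problem. Building on [3], they proved that a distributed proximal algorithm converges to an optimum of this approximation.

For sum rate problems with interference, distributed methods such as [4], [5] guarantee only stationary points. Global methods such as [6] are centralized and have exponential worst-case cost. Network-wide power optimization is therefore commonly regarded as unscalable [7]. Cutting a planar network into cells of width $r$, as in [8], bounds the average rate loss by $O(1/r)$, but does not identify the optimal powers.

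This paper returns to the original problem of [1]. Our contributions are the following.

1. We prove that the global optimum is local. Under independent fading and sufficiently weak interference of bounded range, in networks of polynomial growth, everything beyond distance $r$ changes an antenna's optimal powers by at most $\exp(-r^{1-o(1)})$. The exceptional probability obeys the same bound. The precise assumptions are (A1)–(A3) in Section II.
2. Under these assumptions, we obtain a distributed algorithm whose signaling and computation per antenna depend on the required accuracy but not on the network size.
3. We show that the problem is NP-hard for worst-case channels at every positive interference level. The cause is the non-strict concavity identified in [1].
4. We show that the number of rounds is optimal up to the $o(1)$ in the exponent.

The closest earlier results concern decay of sensitivity. References [9] and [10] require strong convexity. Reference [11] allows non-convex problems, but follows a local solution under uniform second-order conditions. Neither hypothesis is available here, and the global optimum can jump when the channels change. Correlation decay due to random data was proved in [12] for finite-action decision networks with sufficiently weak interactions, and in [13] for matchings on certain graphs. In our problem the variables are continuous, and the coupling through shared users and power budgets is strong.

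The proof adapts several known ideas. The induction over distances follows the multiscale analysis of random Schrödinger operators [14], [15]; see [16] for a multiscale treatment of random ground states. Lemma 1 is a quantitative version of generic nondegeneracy [17], in the spirit of the gap estimates of smoothed analysis [18]. For the interference-free problem, we use the spending formulation of linear Fisher markets [19] and its standard forest structure [20].

We write $[x]^+=\max\{x,0\}$, and $|\cdot|$ denotes cardinality or the Euclidean norm. Rates are in nats.

Section II gives the model. Section III presents the algorithm and the main theorem, Section IV gives the lower bounds, and Section V concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

Consider a finite antenna set $\mathcal K$ and $N$ users. User $n$ is served by a nonempty antenna set $R(n)$, and antenna $k$ serves a nonempty user set $U(k)$. A *link* is a pair $e=(k,n)$ with $k\in R(n)$. Let $I(n)$ be the set of links that interfere with user $n$.

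We normalize the power budgets and noise powers to one. The signal power and the noise-plus-interference power of user $n$ are

$$
s_n(p)=\sum_{k\in R(n)}\gamma_{kn}p_{kn},\qquad 
\nu_n(p)=1+\sum_{e\in I(n)}\eta_{en}p_e .
$$

User $n$ *touches* antenna $k$ if $k\in R(n)$ or $k$ has a link in $I(n)$. Two antennas are *adjacent* if some user touches both. Let $B(v,r)$ be the ball of radius $r$ around antenna $v$ in this graph.

Fix $D\ge3$ and $d\ge1$. We make three assumptions.

- **(A1) Geometry.** Each user touches at most $D$ antennas, and each antenna is touched by at most $D$ users. Moreover, $|B(v,r)|\le Dr^d$ for all $v$ and $r\ge1$. The user weights satisfy $1\le w_n\le D$.
- **(A2) Fading.** The variables $g_e=\ln\gamma_e$ are independent, with positive $C^1$ densities $\phi_e$ satisfying
$$\phi_e(x)\le De^{-|x|/D},\qquad |(\ln\phi_e)'(x)|\le De^{|x|}.$$
- **(A3) Interference.** The nonnegative vectors $(\eta_{en})_{e\in I(n)}$ are independent across users and independent of the direct gains. They may be deterministic. For every $n$, $\mathbb E\sum_e\eta_{en}\le\varepsilon$.

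A planar deployment with bounded density, range and weights satisfies (A1) with $d=2$. For suitable $D$, (A2) covers Rayleigh, Rician, Nakagami and log-normal fading with mean gains in a fixed compact subset of $(0,\infty)$.

Unless stated otherwise, $C$, $c$ and implied constants are positive and depend only on $D$ and $d$.

### B. Problem Formulation

The power allocation problem is

$$
\max_{p}\ f(p)=\sum_{n=1}^N w_n\ln\Big(1+\frac{s_n(p)}{\nu_n(p)}\Big)
\quad\text{s.t.}\quad p\ge0,\quad \sum_{n\in U(k)}p_{kn}\le1\ \ \forall k. \tag{1}
$$

It uses the original rate function of [1], before the interference is replaced by a constant.

For an antenna set $A$, let $f_A$ be the sum of the terms of $f$ whose users touch $A$. Let $\partial A$ be the set of antennas outside $A$ that are adjacent to $A$. Let $\|p\|_A$ be the largest $|p_e|$ over the links of antennas in $A$, with $\|p\|_\emptyset=0$.

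**Definition 1.** A feasible allocation $p$ is *$A$-optimal* if it maximizes $f$ among all feasible allocations that agree with $p$ outside $A$.

This property depends only on $f_A$ and on the powers in $A\cup\partial A$. It passes to subsets of $A$. In particular, a solution of (1) is $A$-optimal for every $A$.

## III. Distributed Power Allocation Algorithm

### A. Neighborhood Algorithm

The algorithm has two integer parameters, a radius $r$ and a resolution $Q$.

**Algorithm N.** Every antenna $v$ performs the following steps.

- *Step 1:* Collect the weights and gains of all users touching $B(v,r)$.
- *Step 2:* Maximize $f_{B(v,r)}$ over the feasible allocations that vanish outside $B(v,r)$ and whose entries are multiples of $1/Q$.
- *Step 3:* Adopt the powers that this solution assigns to $v$.

### B. Distributed Implementation

Initially, each antenna knows the data of the users touching it. In one *round*, adjacent antennas exchange messages of unrestricted length. Step 1 takes $r$ rounds and collects $O(r^d)$ numbers, and the other steps need no communication. The combined output $\hat p$ is always feasible, because each constraint in (1) involves only one antenna.

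### C. Convergence Analysis

Our main result is the following.

**Theorem 1.** There exist $\varepsilon_0>0$ and $C$, depending only on $D$ and $d$, with the following property. Assume (A1)–(A3) with $\varepsilon\le\varepsilon_0$, and put

$$\omega(r)=r\exp\big(-C\sqrt{\ln r}\big).$$

Then (1) almost surely has a unique solution $p^*$. For every antenna $v$ and every $r\ge2$, with probability at least $1-Ce^{-\omega(r)}$, all $B(v,r)$-optimal allocations $p,q$ satisfy

$$\|p-q\|_{\{v\}}\le e^{-\omega(r)}.$$

**Corollary 1.** Under the assumptions of Theorem 1, one can choose $r=(\ln1/\delta)^{1+o(1)}$ and $Q=\delta^{-O(1)}$, as $\delta\to0$, so that Algorithm N satisfies

$$\mathbb P\big(\|\hat p-p^*\|_{\{v\}}>\delta\big)\le\delta\qquad\text{for every }v.$$

Each antenna evaluates its local objective at most $\exp\big((\ln1/\delta)^{d+1+o(1)}\big)$ times. With $1/\delta$ replaced by $DN/\delta$ in these parameters, all powers in the network are simultaneously within $\delta$ of $p^*$ with probability at least $1-\delta$.

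The proof uses three lemmas. The *coordinates* of antenna $k$ are its link powers and its idle power $1-\sum_np_{kn}$. Norms and derivatives always refer to the link powers, and we set $\partial_if=0$ for an idle coordinate. Define

$$y_i(p)=\max_j\partial_jf(p)-\partial_if(p),$$

where $j$ ranges over the coordinates of the same antenna as $i$. If $p$ is $A$-optimal, then $p_iy_i(p)=0$ for every coordinate of an antenna in $A$.

The first lemma says that fading isolates the global maximum.

**Lemma 1.** Assume (A1)–(A3) with $\varepsilon\le1$. There is a constant $C_1\ge1$ such that, for every nonempty antenna set $B$ and every $M\ge\max\{|B|,2\}$, the following statements hold for $K=M^{C_1}$ with probability at least $1-C|B|M^{-1/D}$.

- (i) We have $K\ge4$, the antennas in $B\cup\partial B$ have at most $K$ links in total, and the first three derivatives of $f_B$ have norm at most $K$ on the feasible set.
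- (ii) There is a feasible $p^0$ vanishing outside $B$ such that $f_B(p^0)-f_B(q)\ge|q-p^0|^2/K$ for every feasible $q$ vanishing outside $B$.
- (iii) Every coordinate $i$ of an antenna in $B$ satisfies $\max\{p_i^0,\,y_i(p^0)\}\ge1/K$.

The second lemma says that such a maximum does not jump under small changes on a boundary.

**Lemma 2.** Suppose that (i)–(iii) hold and $A\subseteq B$. If $p,q$ are $A$-optimal and both $\|p-p^0\|_{\partial A}$ and $\|q-p^0\|_{\partial A}$ are at most $K^{-12}$, then

$$\|p-q\|_A\le K^3\|p-q\|_{\partial A}.$$

The third lemma gives a contraction at one fixed distance.

**Definition 2.** The ball $B(v,L)$ is *$\beta$-stable* if all $B(v,L)$-optimal $p,q$ satisfy

$$\|p-q\|_{\{v\}}\le e^{-\beta}\|p-q\|_{B(v,L+1)}.$$

Let $\pi(L,\beta)$ be the supremum of the probability that this fails, over all $v$ and all networks satisfying (A1)–(A3) with the given $D,d,\varepsilon$.

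**Lemma 3.** There are $C,c$ such that, for every integer $L\ge1$ and every $\beta>0$, we have $\pi(L,\beta)\le Ce^{-cL}$ whenever $\varepsilon$ is sufficiently small in terms of $L,\beta,D,d$.

Lemmas 1–3 are proved in Appendices A–C. The interference level allowed by Lemma 3 depends on $L$. Appendix D uses Lemmas 1 and 2 to pass from one distance to all larger distances without reducing $\varepsilon$, which proves Theorem 1 and Corollary 1.

*Remark 1:* The theorem does not rest on hidden concavity. For every $\varepsilon>0$, there are Rayleigh fading networks satisfying (A1)–(A3) in which $f$ has $e^{\Omega(N)}$ local maxima with high probability (Appendix E). Also, (A3) restricts only the mean interference, so a small positive fraction of the users may suffer strong interference.

*Remark 2:* The event in Theorem 1 depends only on the users touching $B(v,r)$. On this event, arbitrary changes to all other gains and weights move the optimal powers of $v$ by at most $e^{-\omega(r)}$. An antenna that tracks a slowly fading network therefore needs only nearby updates.

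## IV. Lower Bounds

The fading assumption cannot be dropped from the running time bound, unless NP has quasi-polynomial time algorithms.

**Theorem 2.** There is an absolute constant $D$ such that the following holds for every fixed $\varepsilon>0$. Consider instances of (1) that satisfy (A1) with $d=2$, have unit weights and unit direct gains, and satisfy $\sum_e\eta_{en}\le\varepsilon$ for all $n$. It is NP-hard to find a feasible allocation within $N^{-2}$ of an optimal one in every entry.

The number of rounds in Corollary 1 is nearly optimal.

**Theorem 3.** There is $c>0$ such that, for every sufficiently small $\delta$, some interference-free chain with unit weights and independent unit-mean Rayleigh fading has the following property. Every randomized algorithm using at most $c\ln(1/\delta)$ rounds errs by more than $\delta$ at a fixed antenna, with probability greater than $\delta$.

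The proofs are in Appendices E and F.

## V. Conclusions

For worst-case channels, arbitrarily weak interference makes CoMP power allocation NP-hard. Under (A1)–(A3), below a size-independent interference threshold, its global optimum can be found by local exchange in a nearly optimal number of rounds.

The result has three limitations. The proof gives no useful numerical value of $\varepsilon_0$. Interference of unbounded range is not covered, unless it is modeled as fixed noise. Finally, the running time is quasi-polynomial, and we do not know whether it can be made polynomial.

## Appendix A: Proof of Lemma 1

### 1) Polynomial bounds

By (A2) and Markov's inequality, except with probability $C|B|M^{-1/D}$, every user touching $B$ satisfies

$$M^{-1}\le\gamma_{kn}\le M\ \ (k\in R(n)),\qquad \sum_e\eta_{en}\le M.$$

Each term of $f_B$ equals $w_n[\ln(\nu_n+s_n)-\ln\nu_n]$, and $\nu_n\ge1$. This gives (i) for large $C_1$.

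Condition on cross gains satisfying the bound above, and set all powers outside $B$ to zero. Write $f(p;g)$ for $f_B$, where both $p$ and $g$ are indexed by the links of $B$. Let $\mathcal Q$ be the cube $|g_e|\le\ln M$. For $g\in\mathcal Q$, all derivatives in $(p,g)$ of orders one to three are bounded by $M^{O(1)}$.

The function $f$ is convex in $g$, with partial derivatives

$$b_e(p)=\frac{w_n\gamma_ep_e}{\nu_n+s_n}\in[0,D],\qquad e=(k,n).$$

We claim that, for $g\in\mathcal Q$ and feasible $p,q$,

$$|p-q|\le M^{O(1)}|b(p)-b(q)|. \tag{A.1}$$

Put $x_e=\gamma_ep_e/\nu_n=b_e/(w_n-\sum_kb_{kn})$. The last denominator is at least $1/(1+DM)$. Therefore

$$\chi:=M(1+M)\max_e|x_e(p)-x_e(q)|\le M^{O(1)}|b(p)-b(q)|.$$

Let $\theta=\max_n|\nu_n(q)/\nu_n(p)-1|$. From $p_e=x_e\nu_n/\gamma_e$ we get $|q_e-p_e|\le\theta p_e+\chi$. Multiply by $\eta_{en}$ and sum over $e$, for a user $n$ attaining $\theta$. This gives

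$$\theta\nu_n(p)\le\theta(\nu_n(p)-1)+M\chi.$$

Hence $\theta\le M\chi$, which proves (A.1).

The feasible set is the closure of its interior. Thus (A.1) also shows that the square matrix $X=\partial b/\partial p$ has an inverse of norm at most $M^{O(1)}$ at every feasible point.

### 2) Quadratic growth

Let $V(g)=\max_pf(p;g)$. As a function of one variable $g_e$, it is convex with slopes in $[0,D]$. Its second derivative $V''$ is therefore a measure of mass at most $D$.

By the Hardy–Littlewood maximal inequality, the points $x$ with $V''([x-h,x+h])>Mh$ for some $h>0$ form a set of length $O(1/M)$. Except with probability $C|B|/M$, every $g_e$ avoids its exceptional set.

In that case, let $p^0$ be a maximizer. Then $\partial V/\partial g_e$ exists and equals $b_e(p^0)$. For all feasible $q$ and real $h$, convexity gives

$$f(q;g)+hb_e(q)\le V(g+h\mathbf 1_e)\le V(g)+hb_e(p^0)+Mh^2.$$

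Optimizing over $h$ yields $V(g)-f(q;g)\ge(b_e(q)-b_e(p^0))^2/(4M)$. Averaging over $e$ and using (A.1), we obtain a constant $C_0$ such that

$$f(p^0;g)-f(q;g)\ge M^{-C_0}|q-p^0|^2\quad\text{for all feasible }q. \tag{A.2}$$

This proves (ii).

### 3) Strict complementarity

Let $\Omega$ be the compact set of $g\in\mathcal Q$ for which (A.2) holds, and let $p(g)$ be the maximizer. For $g,g'\in\Omega$, with maximizers $p,p'$, we have

$$M^{-C_0}|p-p'|^2\le[f(p;g)-f(p';g)]-[f(p;g')-f(p';g')]\le M^{O(1)}|g-g'|\,|p-p'|.$$

Thus $p(\cdot)$ is $M^{O(1)}$-Lipschitz on $\Omega$.

Fix a coordinate $i$, which is an affine function of the link powers. Define $\zeta(g)$ by $X^T\zeta=\nabla p_i$, with $X$ evaluated at $(p(g),g)$. To first order, moving the gains along $\zeta$ rewards coordinate $i$ and no other.

Choose $\Lambda=M^{O(1)}$ that is at least $640$, $D+1$, $M$ and the dimension of $g$, and that also bounds the following quantities:

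- the derivative norms of $f$ above;
- $|\zeta|$ and the Lipschitz constants of $p(\cdot)$ and $\zeta(\cdot)$ on $\Omega$;
- the gradient of the log-density of $g$ within distance one of $\mathcal Q$.

Put $\tau=\Lambda^{-8}$ and $\delta=\Lambda^{-11}$, and define

$$E=\{g\in\Omega:\ p_i(g)\le\delta,\ y_i(p(g))\le\delta\},\qquad \Phi_t(g)=g+t\zeta(g).$$

We show that the sets $\Phi_t(E)$, $0\le t\le\tau$, are disjoint when their parameters differ by more than $16\Lambda\delta$.

Suppose that $\Phi_t(g)=\Phi_{t'}(g')$, where $g,g'\in E$ and $h=t-t'>0$. Since $g'-g=h\zeta(g)+t'(\zeta(g)-\zeta(g'))$,

$$|g'-g|\le2\Lambda h,\qquad |g'-g-h\zeta(g)|\le2\Lambda^2\tau h.$$

Write $p=p(g)$. For feasible $q$ with $|q-p|\le2\Lambda^2h$, Taylor's formula for the mixed difference gives

$$f(q;g')-f(p;g')=f(q;g)-f(p;g)+h(q_i-p_i)+\rho, \tag{A.3}$$

where $|\rho|\le4\Lambda^5\tau h^2+16\Lambda^6h^3\le h^2/(32\Lambda)$.

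First take $q=p(g')$. The left side of (A.3) is then at most $h\delta+h^2/(32\Lambda)$.

Next, the antenna of $i$ has a coordinate $j\ne i$ with $p_j\ge1/(D+1)$, and hence $y_j=0$. Form $q$ by moving power $s=h/(4\Lambda)$ from $j$ to $i$. Then $f(q;g)-f(p;g)\ge-\delta s-\Lambda s^2$. For this $q$, the left side of (A.3) is at least $5h^2/(32\Lambda)-h\delta$.

Since $p(g')$ is optimal for $g'$, these two bounds imply $h\le16\Lambda\delta$, as claimed.

Each $\Phi_t$ multiplies distances by at least $1-\tau\Lambda$. It is therefore injective, and multiplies volumes by at least $(1-\tau\Lambda)^\Lambda\ge1/2$. The density at $\Phi_t(g)$ is at least $e^{-\tau\Lambda^2}\ge1/2$ times the density at $g$. Thus $\mathbb P(\Phi_t(E))\ge\mathbb P(E)/4$.

Letting $t$ run over the multiples of $17\Lambda\delta$ in $[0,\tau]$, we conclude that

$$\mathbb P(E)\le68\Lambda\delta/\tau\le1/M.$$

A union bound over the coordinates proves (iii), provided $C_1$ is large enough that $K\ge\Lambda^{11}$. ∎

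## Appendix B: Proof of Lemma 2

Replace $p$ and $q$ by $p^0$ outside $A\cup\partial A$, which preserves $A$-optimality. Let $p'$ equal $p$ on $A$ and $p^0$ elsewhere. Let $p''$ equal $p^0$ on $A$ and $p$ elsewhere. By (i),

$$f_B(p')\ge f_B(p)-K^{-10}\ge f_B(p'')-K^{-10}\ge f_B(p^0)-2K^{-10}.$$

Then (ii) gives $|p'-p^0|^2\le2K^{-9}$, so $|p-p^0|\le K^{-4}$. The same holds for $q$.

Each coordinate in $A$, and each corresponding $y_i$, therefore differs from its value at $p^0$ by less than $1/K$. By (iii) and complementarity, $p$, $q$ and $p^0$ have the same positive coordinates in $A$.

Let $z$ equal $p-q$ on $A$ and zero elsewhere. Both $z$ and $-z$ are feasible directions at all three points. Optimality and (ii) give

$$z^T\nabla f_B(p)=z^T\nabla f_B(q)=0,\qquad z^T\nabla^2f_B(p^0)z\le-2|z|^2/K.$$

The average Hessian $H$ on the segment $[q,p]$ is within $K^{-3}$ of $\nabla^2f_B(p^0)$. Hence

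$$0=z^TH(p-q)\le-|z|^2/K+K^2|z|\,\|p-q\|_{\partial A},$$

which proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We may assume that $L$ is large. Put $B=B(v,L)$. Let $S$ be the set of users with $R(n)\subseteq B$, and let $G$ be the bipartite graph of their links. For each antenna of $G$, put

$$\bar a_k=\sum_{n\in U(k)\setminus S}w_n.$$

This number can be positive only at distance $L$ from $v$.

Steps 1–4 treat the interference-free problem. They show that, with high probability, the active links around $v$ lie in a small tree that is the same for all outside powers. Step 5 restores the interference.

### 1) Spending formulation

Fix *offsets* $0\le a\le\bar a$. For a vector $b\ge0$ on the links of $G$, define masses and slacks by

$$m_k=a_k+\sum_nb_{kn},\qquad m_n=w_n-\sum_kb_{kn},\qquad \sigma_{kn}=\ln m_k-\ln m_n-g_{kn}.$$

Call $b$ an *equilibrium* if $m>0$, $\sigma\ge0$ and $b_e\sigma_e=0$ for all $e$.

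The slacks are the partial derivatives of the convex function

$$\Psi(b)=\sum_xm_x\ln m_x-\sum_eg_eb_e,$$

where $x$ ranges over the vertices of $G$. Minimize $\Psi$ over the compact set $b\ge0$, $m\ge0$. This set contains a point with all masses positive, and $m\ln m$ has slope $-\infty$ at zero. Thus the minimizers are exactly the equilibria. Their masses are unique by strict convexity.

The masses are nondecreasing in $a$. To see this, let $a\le a'$, let $b,b'$ be corresponding equilibria, and suppose that $Y=\{x:m'_x<m_x\}$ is nonempty. If $b_{kn}>0$ and $k\in Y$, then $m'_n\le m'_k/\gamma_{kn}<m_n$, so $n\in Y$. Similarly, if $b'_{kn}>0$ and $n\in Y$, then $k\in Y$. Writing $w(Y)$ and $a(Y)$ for sums over $Y$, we get

$$\sum_{x\in Y}m_x\le w(Y)+a(Y)\le w(Y)+a'(Y)\le\sum_{x\in Y}m'_x,$$

which is a contradiction.

An equilibrium with $b_e=0$ minimizes $\Psi$ on the face $b_e=0$, where $\Psi$ does not involve $g_e$. Its masses are then determined by the other gains. Since $\phi_e\le D$,

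$$\mathbb P(\text{some equilibrium has }b_e=0\text{ and }\sigma_e\le t)\le Dt. \tag{C.1}$$

Almost surely, the alternating sum of the $g_e$ around every cycle is nonzero. The links of zero slack then form a forest $F$. A vector supported on a forest is determined by its masses, so the equilibrium is unique. By (C.1), its support is almost surely exactly $F$.

For a component $T$ of $F$, possibly a single vertex, put

$$\mu(T)=\sum_{x\in T}m_x=w(T)+a(T).$$

### 2) The law of the equilibrium

Put $u=b-\sigma$. For a forest $F$, let $\mathcal U_F$ be the set of vectors $u$ that are positive on $F$, negative elsewhere, and give positive masses when $b=[u]^+$. The formula

$$g_{kn}(u)=\ln m_k-\ln m_n-[-u_{kn}]^+$$

maps $\mathcal U_F$ bijectively onto the gains whose equilibrium has support $F$ and positive slacks elsewhere.

Its Jacobian determinant is $\det(E_F^T\operatorname{diag}(m)^{-1}E_F)$, where $E_F$ is the signed incidence matrix of $F$. Every maximal minor of the incidence matrix of a tree is $\pm1$. By the Cauchy–Binet formula, the determinant equals $\prod_T\mu(T)/\prod_xm_x$. Hence the density of $u$ on $\mathcal U_F$ is

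$$\Big(\prod_T\mu(T)\Big)h(u),\qquad h(u)=\prod_xm_x^{-1}\prod_e\phi_e(g_e(u)). \tag{C.2}$$

### 3) Long paths are unlikely

We prove that, uniformly in the offsets,

$$\mathbb P(F\text{ contains a path with at least }L/2\text{ links})\le Ce^{-cL}. \tag{C.3}$$

Such a path contains a path $x_0,\dots,x_{4J}$ that starts at an antenna, where $J=\lfloor(L/2-1)/4\rfloor$. There are $O(L^d)$ antennas in $G$, so we may fix $x_0$.

This path contains $J$ disjoint user–antenna–user triples $(x_{4t-3},x_{4t-2},x_{4t-1})$. Call a triple *typical* if all links at its vertices satisfy $|g_e|\le\Lambda_0$. Each link meets at most two triples. The probability that some such path in $G$ has more than $J/2$ atypical triples is therefore at most

$$D^{4J}\,2^{3DJ}\Big(\max_e\mathbb P(|g_e|>\Lambda_0)\Big)^{J/4}\le e^{-J},$$

for a sufficiently large constant $\Lambda_0$.

It remains to bound the probability of the event $\mathcal B$ that $F$ contains such a path with at least $J/2$ typical triples. On $\mathcal B$, fix one such path and choose any $j$ of its typical triples. In each chosen triple, select the path link $e=(k,n)$ with the smaller $b_e$, and replace $u_e$ by $-u_e$.

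This operation reduces $m_k$ by a factor of at most two, and increases $m_n$ to at most $D$. Before it, $b_{k'n}\le\gamma_{k'n}m_n$ for all $k'\in R(n)$, so $m_n\ge1/(1+De^{\Lambda_0})$. The new slack of $e$ is at most $D$.

Thus $2j$ log-masses and at most $2Dj$ log-gains change, each by $O(1)$. All these log-gains were initially in $[-\Lambda_0,\Lambda_0]$. By (A2), the new point $u'$ satisfies

$$h(u)\le C_3^{\,j}h(u')$$

for a constant $C_3\ge1$. It belongs to $\mathcal U_{F'}$, where $F'$ is $F$ without the selected links $e_1,\dots,e_j$, listed in path order. For fixed $F$ and fixed selected links, the map $u\mapsto u'$ is injective and preserves volume.

The tree $T$ containing $x_0$ splits into trees $T_0,\dots,T_j$, where $x_0\in T_0$ and $e_i$ joins $T_{i-1}$ to $T_i$. Counting all choices and using (C.2), we get

$$\binom{\lceil J/2\rceil}{j}\mathbb P(\mathcal B)\le C_3^{\,j}\sum_{F'}\mathbb P(F=F')\sum_{e_1,\dots,e_j}\frac{\mu(T)}{\mu(T_0)\cdots\mu(T_j)}.$$

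Each $T_i$ contains a user. Hence $\mu(T_i)\ge1$, and at most $D^2\mu(T_i)$ links of $G$ meet $T_i$. Also, $\mu(T)\le CL^d$.

Given $F'$, the links $e_1,\dots,e_i$ determine $T_i$. Summing successively over $e_j,\dots,e_1$ bounds the right side by $CL^d(C_3D^2)^j$. The binomial coefficient is at least $(J/2j)^j$. Taking $j=\lfloor J/(6C_3D^2)\rfloor$ gives $\mathbb P(\mathcal B)\le CL^d3^{-j}$, which proves (C.3).

### 4) Insensitivity to the outside powers

Let $m(t)$ be the masses for the offsets $t\bar a$, $0\le t\le1$. They are nondecreasing in $t$ and their sum is affine, so they are Lipschitz.

Fix $t\in(0,1)$. Almost surely, the equilibrium for nearby $t$ is obtained by rescaling the masses within each tree, since the positive spendings and positive slacks remain positive. For a user $n$ in the tree $T$, this gives

$$\frac{d}{dt}\ln m_n(t)=\frac{\bar a(T)}{\mu(T)}\le CL^d.$$

If $n$ is served by an antenna in $B(v,L/2)$, the derivative vanishes unless the event in (C.3) occurs. By Fubini's theorem, such a user satisfies

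$$\mathbb E\ln\frac{m_n(1)}{m_n(0)}\le Ce^{-c_4L}$$

for a constant $c_4>0$.

Put $\theta=e^{-c_4L/2}$. By this estimate, (C.1), (C.3) and (A2), the following statements hold together with probability at least $1-Ce^{-cL}$.

- The forest for $a=0$ has no path with $L/2$ or more links.
- Every link of $G$ outside this forest has slack at least $2\theta$ for $a=0$.
- Every user served by $B(v,L/2)$ satisfies $\ln(m_n(1)/m_n(0))\le\theta$.
- Every direct gain of a user touching $B$ satisfies $|g_e|\le L$.

Assume these statements. Let $T$ be the tree containing $v$ for $a=0$. Its antennas are within distance $L/4$ of $v$, so all links at its vertices belong to $G$. Call a link *blocked* if it meets $T$ but is not a link of $T$.

Let $p$ be any $B$-optimal allocation of the interference-free problem. Define

$$m_n=\frac{w_n}{1+s_n(p)},\qquad m_k=\max_{n\in U(k)}\gamma_{kn}m_n,\qquad b_{kn}=m_n\gamma_{kn}p_{kn}.$$

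Every antenna in $B$ uses full power, and only on links attaining this maximum. Thus $m_k=\sum_{n\in U(k)}b_{kn}$ and $m_n=w_n-\sum_kb_{kn}$. The restriction of $b$ to $G$ is therefore an equilibrium, with offsets $a_k=\sum_{n\in U(k)\setminus S}b_{kn}\le\bar a_k$.

By monotonicity, every blocked link has slack at least $\theta$, so

$$y_{kn}(p)=m_k-\gamma_{kn}m_n\ge\frac{\theta e^{-L}}{1+De^L}. \tag{C.4}$$

The same lower bound holds for the idle coordinates in $B$, for which $y_i=m_k$.

### 5) Restoring the interference

In this step, constants may also depend on $L$. Suppose that $\sum_e\eta_{en}\le\bar\eta\le1$ for all users touching $B$. Write $f_B=f^0+f^1$, where $f^0=\sum_nw_n\ln(1+s_n)$ is summed over these users. The $C^2$ norm of $f^1$ is $O(\bar\eta)$.

Let $p$ be $B$-optimal, and let $\tilde p$ maximize $f^0$ with the same outside powers. Then $f^0(\tilde p)-f^0(p)=O(\bar\eta)$. Strong concavity in the vector $s=(s_n)$ gives $|s(p)-s(\tilde p)|=O(\sqrt{\bar\eta})$. Consequently,

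$$|\nabla f_B(p)-\nabla f^0(\tilde p)|=O(\sqrt{\bar\eta}).$$

For small $\bar\eta$, (C.4) now shows that $p$ vanishes on all blocked links and uses full power at the antennas of $T$.

Let $p,q$ be $B$-optimal. Let $z$ equal $p-q$ on the links of $T$ and zero elsewhere. Then $\sum_nz_{kn}=0$ at each antenna of $T$, and $s_n(z)=s_n(p)-s_n(q)$ at each user of $T$. Solving these equations from the leaves inward gives $|z|\le C|s(z)|$.

Both $p-z$ and $q+z$ are feasible. Optimality therefore yields

$$0\le z^T\big(\nabla f_B(p)-\nabla f_B(q)\big)\le-c|s(z)|^2+C\bar\eta\,|z|\,\|p-q\|_{B(v,L+1)}.$$

Hence $\|p-q\|_{\{v\}}\le|z|\le C\bar\eta\|p-q\|_{B(v,L+1)}$.

Choose $\bar\eta$ small enough that also $C\bar\eta\le e^{-\beta}$. By Markov's inequality, the assumed bound on the cross gains fails with probability at most $e^{-L}$ once $\varepsilon$ is sufficiently small. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

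Uniqueness follows from Lemma 1(ii) with $B=\mathcal K$, by letting $M\to\infty$.

### 1) Passing to a larger distance

Let $\varepsilon\le1$. Let $L\ge2$ and $Z\ge1$ be integers, and put $L'=7ZL$. We claim that

$$\pi(L',Z\beta/2)\le\big(C_2L'^{\,d}\,\pi(L,\beta)\big)^Z+C_2L'^{\,d}e^{-c_2\beta}, \tag{D.1}$$

where $c_2=1/(12C_1D)$ and $C_2\ge4D$ is a constant.

For $t=1,\dots,2Z$, let $S_t$ be the set of antennas at distance $3Lt$ from $v$. Call $S_t$ *clean* if $B(u,L)$ is $\beta$-stable for every $u\in S_t$.

Antennas in different sets $S_t$ are at distance at least $2L+2$. The events that these sets are clean thus depend on disjoint sets of users, and are independent. The probability that fewer than $Z$ of them are clean is at most the first term of (D.1).

Apply Lemma 1 to $B'=B(v,L')$ with $K=e^{\beta/12}$. Its failure probability is at most the second term of (D.1). If the corresponding $M$ is too small for Lemma 1 to apply, that term exceeds one and there is nothing to prove.

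Suppose that neither failure occurs. Let $p,q$ be $B'$-optimal, and put $\Delta(a)=\|p-q\|_{B(v,a)}$.

Let $S_t$ be clean. The allocations $p$, $q$ and $p^0$ are $B(u,L)$-optimal for every $u\in S_t$. Therefore $p$ and $q$ are within $e^{-\beta}=K^{-12}$ of $p^0$ on $S_t$. Apply Lemma 2 with $A=B(v,3Lt-1)$, and then use cleanness for the pair $p,q$. This gives

$$\Delta(3Lt)\le K^3\|p-q\|_{S_t}\le e^{-\beta/2}\Delta(3Lt+L+1).$$

Since $\Delta$ is nondecreasing, we can chain these inequalities over $Z$ clean sets. We obtain $\Delta(0)\le e^{-Z\beta/2}\Delta(L'+1)$, which proves (D.1).

### 2) Induction

For a large integer $L_0$, define $\alpha_0=\sqrt{L_0}$ and

$$Z_j=2^{j+3},\qquad L_{j+1}=7Z_jL_j,\qquad \alpha_{j+1}=Z_j\alpha_j/4,\qquad \beta_j=2\alpha_{j+1}/c_2.$$

Then $\beta_{j+1}=Z_j\beta_j/2$ and $\beta_j\ge\alpha_j$.

We have $\alpha_j\ge2^j\sqrt{L_0}$, whereas $\ln L_{j+1}=\ln L_0+O((j+1)^2)$. Fix $L_0$ so large that

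$$2C_2L_{j+1}^d\le e^{\alpha_j/2}\quad\text{for all }j\ge0,$$

and that the bound of Lemma 3 at $L_0$ is at most $e^{-\alpha_0}$. Lemma 3 then provides $\varepsilon_0\in(0,1]$ such that $\pi(L_0,\beta_0)\le e^{-\alpha_0}$ for $\varepsilon\le\varepsilon_0$.

If $\pi(L_j,\beta_j)\le e^{-\alpha_j}$, then (D.1) gives

$$\pi(L_{j+1},\beta_{j+1})\le\tfrac12e^{-Z_j\alpha_j/2}+\tfrac12e^{\alpha_j/2-2\alpha_{j+1}}\le e^{-\alpha_{j+1}}.$$

The bound therefore holds for every $j$.

Now let $L_j\le r<L_{j+1}$. Then $j=O(\sqrt{\ln r})$, and

$$\alpha_j=\frac{28^{-j}L_j}{\sqrt{L_0}}\ge\frac{28^{-j}r}{7Z_j\sqrt{L_0}}\ge\omega(r)$$

for a suitable $C$. Every $B(v,r)$-optimal allocation is $B(v,L_j)$-optimal, and all powers lie in $[0,1]$. This proves Theorem 1 for $r\ge L_0$. Enlarging $C$ covers smaller $r$. ∎

### 3) The algorithm

Choose $r=(\ln1/\delta)^{1+o(1)}$ so that the error and the failure probability in Theorem 1 are both at most $\delta/2$. Apply Lemma 1 to $B(v,r)$ with $M=(Cr^d/\delta)^D$, where $C$ is large enough to make its failure probability at most $\delta/2$. Then $K=\delta^{-O(1)}$.

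Take $Q=\lceil4K^3/\delta^2\rceil$. Rounding $p^0$ down to the grid preserves feasibility and loses at most $K^2/Q$. By Lemma 1(ii), the best grid point is within $\delta/2$ of $p^0$. Both $p^0$ and $p^*$ are $B(v,r)$-optimal, so the error bound follows.

The grid has $(Q+1)^{O(r^d)}$ points, which gives the number of evaluations. The simultaneous statement follows from a union bound over at most $DN$ antennas. ∎

## Appendix E: Proof of Theorem 2

Computing the maximum cut of a graph of maximum degree three is NP-hard [21]. Given such a graph with $J$ vertices, replace each edge by a path with $2J+1$ edges. This increases the maximum cut by $2J$ per original edge.

Balls of radius $r$ in the new graph have $O(r^2)$ vertices. Indeed, for $r\le J$ they contain at most one original vertex, and the whole graph has $O(J^2)$ vertices. Orient the edges arbitrarily.

Fix a rational $0<\eta\le\min\{\varepsilon/2,1/10\}$. We build a network with two orthogonal channels.

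- Each vertex $i$ has two antennas $k_i,k'_i$ and two users, one on each channel. Both antennas serve both users.
- Each edge $(i,j)$ has one user on each channel, served by a private antenna. This user receives interference, with gain $\eta$, from the links of $k_i$ and $k'_j$ on its channel.

There is no other interference, and (A1) holds with $d=2$ and an absolute $D$. Every partial derivative of $f$ is at least $1/3-3\eta/2>0$, so every antenna uses full power at an optimum.

Write the power splits of $k_i$ and $k'_i$ as $(x_i,1-x_i)$ and $(1-x'_i,x'_i)$, and put $t_i=|x_i-x'_i|$. Vertex $i$ contributes

$$\ln(4-t_i^2)\le\ln4-t_i^2/4.$$

Edge $(i,j)$ contributes $\psi(x_i-x'_j)$, where

$$\psi(t)=\ln\frac{(2+\eta)^2-\eta^2t^2}{(1+\eta)^2-\eta^2t^2}.$$

The function $\psi(t)-\psi(0)$ is a power series in $t^2$ with positive coefficients. For $|t|\le1$, it is therefore at most $\kappa t^2$, where $\kappa=\psi(1)-\psi(0)\in(0,1/12)$. Up to a known additive constant, $f$ is thus at most

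$$\kappa\sum_{(i,j)}(x_i-x'_j)^2-\frac14\sum_it_i^2, \tag{E.1}$$

with equality when $x=x'$ is a binary vector.

Expression (E.1) is convex along a common shift of $x_i$ and $x'_i$. Without decreasing it, we can shift each pair until one member reaches a value $z_i\in\{0,1\}$. An edge with $z_i\ne z_j$ then contributes at most $\kappa$, and any other edge contributes at most $\kappa(t_i^2+t_j^2)$. Since $3\kappa<1/4$, expression (E.1) is at most $\kappa$ times the size of the cut $z$.

The optimal value is therefore a known constant plus $\kappa$ times the maximum cut. An allocation within $N^{-2}$ of an optimum determines this value to within $O(1/N)$. For large $N$, it determines the maximum cut. ∎

To verify Remark 1, consider this network for a graph consisting of a single edge. It has exactly two maximizers. For all direct gains sufficiently close to one, it therefore has at least two local maxima. Under unit-mean Rayleigh fading this event has positive probability. A disjoint union of such networks thus has $e^{\Omega(N)}$ local maxima with high probability.

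## Appendix F: Proof of Theorem 3

Consider a chain $x_0,\dots,x_{2J}$ in which the even vertices are antennas and the odd vertices are users, with $J\ge3$. Use the spending formulation of Appendix C with $a=0$.

Let $\mathcal C$ be the event that every $b_e$ lies in $[1/4,1/3]$. On this event, all masses lie in $[1/4,2/3]$ and all log-gains are bounded. By (C.2), $\mathbb P(\mathcal C)\ge c_0^J$ for an absolute $c_0\in(0,1)$.

On $\mathcal C$, the gains determine the ratios of the masses, and the masses sum to $J$. The optimal power from $x_2$ to $x_1$ is

$$p=\frac{1-m_{x_0}-m_{x_1}}{m_{x_2}}.$$

Take two points of $\mathcal C$ that differ only in the last log-gain, with values $g<g'$. All masses except the last change by a common factor, and

$$p'-p=\frac{m_{x_{2J}}}{m_{x_2}}\cdot\frac{e^{g'-g}-1}{J}\ge\frac{3(g'-g)}{8J}.$$

After fewer than $J-2$ rounds, the output of $x_2$ does not depend on the last gain. Fix the other gains and the algorithm's randomness. Within $\mathcal C$, the output can be $\delta$-accurate only on a set of last log-gains of diameter at most $16J\delta/3$.

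The error probability is therefore at least $c_0^J-CJ\delta$. For $J=\lfloor\ln(1/\delta)/(2\ln(1/c_0))\rfloor$ and small $\delta$, this exceeds $\delta$. ∎
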